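# Parallel Batch-Dynamic Low Out-Degree Orientation in $O(\log\log n)$ Expected Worst-Case Work per Update

Claude

*Autonomous unpublished manuscript*

## Abstract

The low out-degree orientation problem asks for a direction for each edge of a graph so that every vertex has few outgoing edges. We study it under batches of insertions and deletions, given an upper bound $c$ on the arboricity that holds throughout. Blelloch, Brady, Dhulipala, Fineman, Gowda and Hutton maintain out-degree $O(c+\log n)$ with $O(\log n)$ expected worst-case work per update and $O(\log^4 n)$ span. Later results lowered the work for small $c$, but for $c\ge\log n$ the worst-case bound remained $O(\log n)$, even sequentially.

We give a randomized algorithm that maintains an $O(c+\log n)$-orientation with $O(\log\log n)$ expected worst-case work per update, for every $c$, and $O(\log^2 n\log\log n)$ span per batch. It works against an adaptive adversary. The out-degree and span bounds always hold. With high probability, a batch makes $O(\log\log n)$ flips per update, and a single update takes $O(\log\log n)$ sequential time.

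In the same setting, other parameters give an $O(c)$-orientation with $O((1+\frac{\log n}{c})\log\log n)$ expected work per update. For any fixed $\epsilon>0$, they also give an $O(c\log^\epsilon n+\log n)$-orientation with constant expected work per update.

## 1 Introduction

An *$x$-orientation* of an undirected graph directs its edges so that at most $x$ of them leave any vertex. The least possible $x$ is within one of the *arboricity*, the number of forests needed to cover the edges. In the dynamic problem, edges are inserted and deleted while the arboricity stays at most $c$. The algorithm may *flip* edges to keep the out-degrees small.

Brodal and Fagerberg [7] introduced this problem and maintained an $O(c)$-orientation with $O(\log n)$ amortized flips per update. Their algorithm is competitive with any offline sequence of orientations, and much better offline sequences were found in 2026. Hiken and Wein [15] lowered the amortized bound to $O(c\log\log n)$, and Dhulipala [10] lowered it to $O(\log\log n)$. Marques Domingues, Erman, Nguyen and Solomon [18] obtained $O(\log^{(r)}n)$ for every fixed $r$, where $\log^{(r)}$ is the $r$-fold iterated logarithm.

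Worst-case bounds, first obtained by Kopelowitz et al. [16], have improved less. Berglin and Brodal [5] maintain an $O(c+\log n)$-orientation in $O(\log n)$ time per update. With the new offline sequences, their algorithm takes $O(\min\{c,\log n\}+\log^{(r)}n)$ time [18]. This is still $O(\log n)$ when $c\ge \log n$, which is the range in which the out-degree is optimal up to a constant factor. Random walks give worst-case bounds on special graph classes, including incremental forests against an oblivious adversary [4] and outerplanar graphs against an adaptive one [19].

In the *parallel batch-dynamic* setting, many updates arrive together, and one seeks low work per update and polylogarithmic span per batch. Liu et al. [17] and De Man et al. [9] gave amortized algorithms, and Ghaffari and Koo [12] gave a worst-case one. All three also solve the harder problem of approximating coreness, with logarithmic or larger work bounds. For a fixed bound $c$, the closest work to ours is that of Blelloch et al. [6]. Their main worst-case theorem parallelizes the Berglin–Brodal algorithm with $O(\log n)$ expected work per update and $O(\log^4 n)$ span. As in their paper, "worst-case" means that no cost is amortized across batches. Randomization is allowed.

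In this paper we reduce that work to $O(\log\log n)$ for all $c$, and the span to $O(\log^2 n\log\log n)$. The out-degree bound is the same, and the adversary is still adaptive. Table 1 lists our results and the earlier bounds.

| Max out-degree | Work per update | Span | Citation |
|---|---|---|---|
| $O(c+\log n)$ | $O(\log n)$ det | sequential | [5] |
| $O(c+\log n)$ | $O(\min\{c,\log n\}+\log^{(r)}n)$ det | sequential | [18] |
| $O(c+\log n)$ | $O(\log n)$ exp | $O(\log^4 n)$ | [6] |
| $O(c+\log n)$ | $O(\log\log n)$ exp | $O(\log^2 n\log\log n)$ | **Thm 2.1** |
| $O(c+\log n)$ | $O(\log\min\{c,\log n\}+\log^{(r)}n)$ exp | $O(\log^2 n\log\log n)$ | **Thm 6.3** |
| $O(c)$ | $O(\log^2 n)$ exp | $O(\log^4 n)$ | [6] |
| $O(c)$ | $O((1+\frac{\log n}{c})\log\log n)$ exp | $O(\log^2 n\log\log n)$ | **Thm 6.4** |
| $O(c\log^2 n)$ | $O(1)$ exp | $O(\log^3 n)$ | [6] |
| $O(c\log n\log^{(r)}n)$ | $O(1)$ det | sequential | [18] |
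| $O(c\log^\epsilon n+\log n)$ | $O(1)$ exp | $O(\log^2 n)$ | **Thm 6.5** |

*Table 1: Worst-case bounds for a known arboricity bound $c$. Here $r\ge2$ and $\epsilon>0$ are constants, "det" means deterministic, and "exp" means expected.*

Our algorithm makes its flips at random, and with probability $1/\mathrm{poly}(n)$ a batch rebuilds the whole structure. It therefore does not improve the deterministic work and flip bounds in [5, 6, 18]. For our main theorem it preallocates $O(n(c+\log n\log\log n))$ words. We have not optimized the constants.

## 2 Technical Overview

Apart from the statement of Theorem 2.1, this section is informal.

### 2.1 Where the Logarithm Comes From

The Berglin–Brodal algorithm repeatedly flips an edge out of a vertex of largest out-degree. Suppose an offline strategy keeps out-degree $\delta$ with $\sigma$ flips per update. Then $O(s+\sigma)$ flips per update give out-degree $O(\delta+(1+\delta/s)\log n)$.

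One can read this as $O(\log n)$ layers of overflow, each of thickness $\gamma\approx\delta/s$. Layers of thickness $\gamma$ thus cost $\delta/\gamma$ flips per update. Out-degree $O(\delta)$ needs $\gamma\approx\delta/\log n$, so the cost is $\log n$ however small $\sigma$ is. We replace the cost $\delta/\gamma$ by $\log(\delta/\gamma)$.

### 2.2 Why Is This Hard?

If out-degrees exceed the arboricity by a large constant factor, then out-neighborhoods expand. Overflow of $\delta$ per vertex can therefore be thinned to $\gamma$ per vertex along paths of length about $\log(\delta/\gamma)$. Hiken and Wein [15] use this expansion in their offline construction. Using it online raises three difficulties.

1. We cannot afford to search for the paths, or even to read all out-edges of one vertex. A plain random walk is cheap, but it can lead many walks to the same vertex.
2. Amortized bounds permit long expensive periods, and the overflow needs somewhere to go during them.
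3. Against an adaptive adversary, an offline orientation depends on our future random choices. We cannot treat it as fixed when analyzing a random step.

### 2.3 Our Algorithm

Each vertex stores most of its out-edges in a *bucket* of size $O(\delta)$. An edge that still needs a place is a *token*. A token moves by evicting an edge from a bucket, as in cuckoo hashing [21].

A *walker* steers the tokens. It gives each token a *stage*, and lets each vertex admit only $\gamma2^j$ tokens at stage $j$. A token samples one out-edge and asks for admission at the other end, one stage lower. If refused, it stays and goes up one stage, except at the top stage, where it moves anyway. At stage zero it is *parked*. Thus one walker parks at most $\gamma$ edges at a vertex. The stages loosely resemble push–relabel labels [13], but they belong to tokens.

We keep a stack of walkers, each with a pool of parked edges. An iteration takes edges from the highest pools and gives them, with the current tokens, to the walker one level below the highest remaining pool. If that walker is too slow, we start a new one on top of the stack. Each iteration halves the bound on the number of unplaced tokens. Taking edges from the top and halving the batch follow Blelloch et al. [6]. Postponing unfinished insertions is familiar from de-amortized cuckoo hashing [2].

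**Theorem 2.1.** *Suppose an $n$-vertex graph starts empty, its arboricity never exceeds a known bound $c$, and batches are chosen by an adaptive adversary. There is a randomized parallel algorithm that has an $O(c+\log n)$-orientation after every batch. A batch of size $b$ takes $O(b\log\log n)$ expected work and $O(\log^2 n\log\log n)$ span, and makes $O(b\log\log n)$ flips with high probability. A single update takes $O(\log\log n)$ sequential time with high probability.*

### 2.4 Our Analysis

**A potential that starts at zero.** We give each walker a nonnegative potential. Each update or incoming token raises it by $O(\log\log n)$, and each step of a token lowers it by a constant in expectation. The potential is zero when the walker is created, whatever the current orientation is. Hence a new walker is fast even when the older ones are slow.

**Online references.** The potential compares our orientation with a reference orientation, following Brodal and Fagerberg. Each walker has its own reference, which depends only on past updates. This handles the adaptive adversary.

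**The height of the stack.** We weight level $i$ by $4^i$. Moving parked edges down pays for new updates, and the steps of a slow walker pay for opening a new level. The weighted sum has polynomially bounded expectation at all times, so the stack has height $O(\log n)$ with high probability. This argument replaces the counter games of [5, 6], which are related to the game of Dietz and Sleator [11].

## 3 Preliminaries

### 3.1 Model and Primitives

**Parallel model.** We use the binary fork-join model of [6], with $\Theta(\log n)$-bit words. A random word takes unit time to draw. Logarithms have base 2, $n\ge4$, and $c\in\{1,\dots,n\}$.

**Batches.** The simple graph $G$ starts with no edges. A batch is a nonempty set of distinct edges, each either absent and to be inserted, or present and to be deleted. Deleted edges are given by pointers. The arboricity is at most $c$ after every batch. The adversary may see the entire state and all past random bits.

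**Guarantees.** Fix any constant $a\ge1$. Our bounds hold for every adversary and every batch index $t$, with no limit on $t$. Probabilities are over all random choices since initialization. *With high probability* (whp) means with probability at least $1-n^{-a}$. If the size $b$ of batch $t$ is itself random, expected work $O(Kb)$ means $O(K\,\mathbb E[b])$.

**Primitives.** Prefix sums and filters take linear work and logarithmic span. A *semisort* groups equal keys together.

**Lemma 3.1** ([14]; [6, Lemma 3.1]). *A list of $N$ keys can be semisorted in $O(N)$ expected work. The work is always $O(N\log N)$ and the span is always $O(\log N)$.*

We use the bounded differences inequality in its exponential moment form.

**Lemma 3.2** ([20]). *Let $F$ be a function of at most $N$ independent random variables. If changing one variable changes $F$ by at most $d$, then $\mathbb E\,e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2d^2N/8}$ for all real $\lambda$.*

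### 3.2 Static and Offline Orientations

A graph of arboricity at most $c$ has a $c$-orientation, obtained by rooting its forests.

**Lemma 3.3** ([3]; [6, Section 3.4]). *A $3c$-orientation of an $m$-edge graph of arboricity at most $c$ can be computed in $O(m)$ expected work and $O(\log^2 n)$ span.*

A sequence of single-edge updates is *admissible* if the graph stays simple with arboricity at most $c$. Integers $\delta_0\ge c$ and $\sigma_0\ge1$ form an *offline bound* if every admissible sequence of $T$ updates from the empty graph has a sequence of $\delta_0$-orientations with at most $\sigma_0T$ flips in total.

**Lemma 3.4.** *The following are offline bounds.*

- *(a) $\delta_0=4c$ and $\sigma_0=O(\log\log n)$* [10, Proposition 3].
- *(b) $\delta_0=O(c)$ and $\sigma_0=O(\log^{(r)}n)$, for each fixed $r\ge2$* [18, Theorem 1.1(a)].
- *(c) $\delta_0=O(c\log\log n)$ and $\sigma_0=O(1)$* [18, Theorem 1.1(b)].

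Theorem 2.1 needs only part (a). Our algorithm never computes an offline orientation.

## 4 Worst-Case Algorithm

All our results follow from one theorem.

**Theorem 4.1.** *Let $(\delta_0,\sigma_0)$ be an offline bound and $g\ge1$ an integer. Let $\beta\ge2$ and $1\le\gamma\le g\delta_0$ be powers of two. Assume all these parameters are $n^{O(1)}$, and put*
$$K=\sigma_0+\log_\beta(g\delta_0/\gamma).$$
*In the setting of Section 3.1, a randomized algorithm maintains an $O(\beta\delta_0+(\gamma/g)\log n)$-orientation. A batch of size $b$ takes $O(gKb)$ expected work and $O(K\log^2 n)$ span, and makes $O(gKb)$ flips whp. If $g=1$, a single update takes $O(K)$ sequential time whp.*

The algorithm orients the multigraph with $g$ copies of each edge of $G$. Theorem 2.1 uses $g=1$ and $\beta=2$. Until the proof of Theorem 4.1 in Section 6.2, "edge" means a copy and $b$ counts copies. Put $M=gn^2$. The number of edges and the batch size are both at most $M/2$.

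Let $\delta$ be the least power of two that is at least $8g\delta_0$. Set
$$\sigma=4\sigma_0+2,\qquad \Delta=128\beta\delta,\qquad \ell=\lceil\log_\beta(\delta/\gamma)\rceil,\qquad k=\ell+\sigma+1,$$
$$A=16k,\qquad R=384A,\qquad L=\lceil(a+3)\log M\rceil .$$
Then $\ell\ge1$, $k=O(K)$, $L=O(\log n)$ and $\Delta\ge256\delta$.

The *quotas* are $q_j=\gamma\beta^j$ for $0\le j<\ell$, and $q_\ell=\delta$. They are increasing powers of two, so for $1\le j\le\ell$,
$$2\le q_j/q_{j-1}\le\beta\qquad\text{and}\qquad q_1+\dots+q_j\le2q_j. \tag{4.1}$$

### 4.1 Walkers

Every edge has a direction at all times and lies in exactly one of three places:

- the *bucket* of its tail, which holds at most $\Delta$ edges;
- the *pool* $P_i$ of some level $i\ge0$, in which case it is *parked* at its tail;
- the *hand* $X$, in which case it is a *token* located at its tail.

The hand is empty between batches. The *open* levels form an initial segment of $0,1,2,\dots$, and at first only level 0 is open.

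Each open level has a *walker*. During the life of a walker, each vertex may issue at most $q_j$ *$j$-tickets* for it, for each $0\le j\le\ell$. The walker stores the numbers issued so far. Opening a level sets these counts to zero. All walkers share the same buckets.

While a walker runs, each token has a *stage* in $\{1,\dots,\ell+1\}$. Tokens of stage $\ell+1$ are *top* tokens, and the others are *low* tokens.

A token at $v$ *moves along* a bucket edge $e=v\to w$ as follows. Its present edge replaces $e$ in the bucket. Then $e$ is flipped and becomes the token, now located at $w$. A token may also move along its own edge, which just flips that edge. Either move makes one flip and changes no bucket size.

**Algorithm 1: Round$(i)$.** Each step is performed for all tokens in parallel.

1. **Settle.** Every vertex puts as many of its tokens into its bucket as will fit. Each remaining token is now at a full bucket.
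2. **Pick.** A top token is *crowded* if its vertex holds more than $32\delta$ top tokens. A crowded token picks its own edge. Every other token picks an independent, uniformly random edge from the bucket of its vertex. A token *collides* if another token picked the same edge.
3. **Request.** A token of stage $j$ that picked $v\to w$ requests a $(j-1)$-ticket of walker $i$ from $w$, even if it collides. Each vertex grants as many requests as its quotas allow, chosen arbitrarily, and *refuses* the rest.
4. **Move.**
   - A token that gets a ticket and does not collide moves along its pick and goes down one stage.
   - A top token that is refused and does not collide moves along its pick and remains a top token.
   - Every other token stays. If it is low, it goes up one stage.
5. **Park.** Tokens that reached stage 0 leave the hand and enter $P_i$.

The procedure **Run$(i,x)$** gives every token stage $\ell+1$. It then repeats Round$(i)$ while $|X|>x/2$, for at most $R$ rounds. The run *fails* if it ends with $|X|>x/2$. Stages are discarded when it ends, and ticket counts are kept.

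**Lemma 4.2.** *Fix a walker and a vertex $v$.*

- *(a) The walker parks at most $\gamma$ edges at $v$ during its life.*
- *(b) For $1\le j\le\ell$, its stage-$j$ tokens make at most $2q_j$ picks at $v$ during its life.*
- *(c) In any round, at most $34\delta$ tokens pick from the bucket of $v$.*

*Proof.* Parking at $v$ uses a 0-ticket of $v$, which gives (a).

A low token of stage $j$ at $v$ last arrived there with a $j'$-ticket of $v$, for some $1\le j'\le j$. Its stage has risen in every round since then. So each such ticket accounts for at most one stage-$j$ pick at $v$, and (4.1) gives (b).

Distinct low tokens at $v$ arrived with distinct tickets, so there are at most $2q_\ell=2\delta$ of them. At most $32\delta$ top tokens pick from the bucket. This gives (c). ∎

### 4.2 Algorithm

**Algorithm 2: Iterate$(x)$,** called with $|X|\le x$.

1. **Pull.** Move $x$ edges from $P_1,P_2,\dots$ to the hand, always taking from the highest nonempty pool. If there are fewer than $x$, move them all. Let $h$ be the largest index of a nonempty pool afterwards, or 0 if there is none. Close all levels above $h$.
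2. Call Run$(\max\{h-1,0\},x)$.
3. If that run failed, open level $h+1$ and call Run$(h+1,x)$.
4. If the second run also failed, open levels $h+2,\dots,h+1+|X|$. Move one token into each of their pools, without flipping it or using a ticket.

The hand has at most $2x$ tokens during an iteration and at most $x/2$ after it.

**Algorithm 3: Update$(B)$,** where $b=|B|$.

1. Remove the deleted edges. Direct the inserted edges arbitrarily and put them in the hand.
2. For $x=2^{\lceil\log b\rceil},\dots,4,2,1$, call Iterate$(x)$. If after some call a pool of index greater than $L$ is nonempty, rebuild and return.

A *rebuild* computes a $3c$-orientation of $G$ and directs all copies accordingly. It puts every edge in its bucket, which is possible since $3gc\le\Delta$. It then closes all levels and opens level 0 afresh.

### 4.3 Out-Degree, Work and Depth

**Lemma 4.3.** *After every batch, each out-degree is at most $\Delta+(L+1)(\gamma+1)$. Apart from a possible rebuild, a batch makes $O(kb)$ flips and takes $O(kb)$ expected work, conditioned on any history. A rebuild takes $O(M)$ expected work. The span of a batch is always $O(k\log^2 n)$.*

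*Proof.* When Update returns, the hand is empty and only $P_0,\dots,P_L$ can be nonempty. A pool has at most $\gamma+1$ edges with a given tail: $\gamma$ from Lemma 4.2(a), and one from step 4 of Iterate. This proves the out-degree bound.

An iteration has at most $2R=O(k)$ rounds on at most $2x$ tokens, so it makes $O(kx)$ flips. By Lemma 7.1 below, it takes $O(kx)$ expected work and $O(k\log n)$ span. There are $O(\log n)$ iterations, and their values of $x$ sum to less than $4b$. Lemma 3.3 gives the cost of a rebuild. ∎

It remains to show that rebuilds are rare.

## 5 Analysis of Potentials

### 5.1 The Potential of a Walker

When a level opens, we start a *reference orientation* for its walker. It is used only in the analysis. The next lemma adapts the argument of Brodal and Fagerberg and is proved in the appendix.

**Lemma 5.1.** *Starting from the graph at any moment, one can maintain a $\delta$-orientation $\rho$ and a number $\Gamma$ with the following properties.*

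- *(a) Both are determined by the starting graph and the updates so far.*
- *(b) Initially $\Gamma=0$, and always $0\le\Gamma\le M$.*
- *(c) If a batch of size $b$ flips $f$ edges of $\rho$, then $\Gamma$ increases by at most $\sigma b-f$.*

Fix a walker and its reference. The *owner* $o(e)$ of an edge is its tail in $\rho$, and $\bar o(e)$ is its other endpoint. A vertex owns at most $\delta$ edges. An edge is *good* if our algorithm directs it as $\rho$ does, and *bad* otherwise. Thus a vertex has at most $\delta$ good out-edges, and a bad edge points to its owner.

Let $\varphi_j(w)\in[0,1]$ be the fraction of its $q_j$ $j$-tickets that $w$ has issued. For $1\le j\le\ell$, let $u_j(v)$ be $2q_j$ minus the number of picks made at $v$ by this walker's stage-$j$ tokens. By Lemma 4.2(b), $0\le u_j(v)\le2q_j$. Define
$$\psi=2\sum_{\tau}\operatorname{stage}(\tau)+\sum_{e\text{ bad}}\varphi_\ell(o(e))+\frac4\Delta\sum_e\sum_{j=1}^{\ell}\varphi_{j-1}(o(e))\,u_j(\bar o(e))+2\Gamma. \tag{5.1}$$
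The first sum ranges over the tokens while this walker runs, and is empty otherwise. The sums over edges include edges in buckets, pools and the hand. The second term will pay for refusals of top tokens, and the third for refusals of low tokens.

**Lemma 5.2.** *The potential has the following properties.*

- *(a) Always $\psi\ge0$, and $\psi=0$ when the level opens.*
- *(b) When the walker is not running, $\psi\le3M$.*
- *(c) Applying the insertions and deletions of a batch raises $\psi$ by at most $2kb$.*
- *(d) Starting a run of this walker raises $\psi$ by at most $2k|X|$. Ending it does not raise $\psi$.*

*Proof.* Every term is nonnegative. At opening, all $\varphi_j$ and $\Gamma$ are zero. This gives (a).

By (4.1), one edge contributes between 0 and $1+16\delta/\Delta\le2$ to the second and third terms together. There are at most $M/2$ edges and $\Gamma\le M$, which gives (b).

In a batch, only inserted edges and the $f$ edges flipped in $\rho$ can increase their contributions. So $\psi$ rises by at most $2b+2f+2(\sigma b-f)\le2kb$, which gives (c). Part (d) follows from $\ell+1\le k$. ∎

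Moving an edge between a bucket, a pool and the hand, without flipping it, does not affect the last three terms of (5.1).

### 5.2 The Effect of a Round

In this subsection, expectations are conditioned on everything before the round. By Lemma 5.1(a), this fixes all reference orientations.

**Lemma 5.3.** *Suppose a round of this walker starts with $N$ tokens and changes $\psi$ to $\psi'$. Then*
$$\mathbb E[\psi'-\psi]\le-N/2\qquad\text{and}\qquad\mathbb E\,e^{(\psi'-\psi)/128}\le e^{-N/512}.$$

*Proof.* A token that settles lowers $\psi$ by at least 2, which is enough for its share of both bounds. We may therefore condition on the Settle step and assume that $N$ tokens remain after it.

For a token $\tau$, let $\mathsf{col}_\tau$, $\mathsf{ref}_\tau$ and $\mathsf{good}_\tau$ indicate that it collides, is refused, and picks a good edge. Write $\varphi'$ for the ticket fractions at the end of the round. For a low token $\tau$ of stage $j$ at $v$, put
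$$z_\tau=\frac1\Delta\sum_{e:\ \bar o(e)=v}\varphi'_{j-1}(o(e)).$$

**The change in potential.** We account for the round in four steps.

1. *Raise $\varphi$ to $\varphi'$.* A ticket granted to a top token raises the second term by at most $\delta/q_\ell=1$. A ticket granted to a low token of stage $j$ raises the third term by at most
$$\frac4\Delta\cdot\delta\cdot\frac{2q_j}{q_{j-1}}\le\frac{8\beta\delta}{\Delta}=\frac1{16}. \tag{5.2}$$
2. *Lower the $u_j$.* The pick of a low token $\tau$ lowers the third term by exactly $4z_\tau$.
3. *Flip edges.* The flipped edges are distinct. Flipping a good edge raises the second term by at most 1. Flipping a bad edge $v\to w$ lowers it by $\varphi'_\ell(w)$, which equals 1 if $w$ refused a top token.
4. *Change stages.* Going down a stage lowers $\psi$ by 2, and going up raises it by 2.

A top token that collides contributes at most 1. A top token that gets a ticket and does not collide contributes at most $1-2+\mathsf{good}_\tau$. A top token that is refused and does not collide contributes $-1$ if its pick is bad, and at most 1 if its pick is good. A low token goes down a stage unless it collides or is refused. Hence $\psi'-\psi\le F$, where
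$$F=\sum_{\tau\text{ top}}\bigl(-1+2\,\mathsf{col}_\tau+2\,\mathsf{good}_\tau\bigr)+\sum_{\tau\text{ low}}\Bigl(-2+\tfrac1{16}+4\,\mathsf{col}_\tau+4\,\mathsf{ref}_\tau+\mathsf{good}_\tau-4z_\tau\Bigr).$$

**The expectation.** Crowded tokens never collide. The crowded tokens at one vertex pick more than $32\delta$ distinct out-edges, of which at most $\delta$ are good. Their average summand is thus at most $-1+1/16$.

For any other token, $\mathbb E\,\mathsf{good}_\tau\le\delta/\Delta\le1/256$. Lemma 4.2(c) gives $\mathbb E\,\mathsf{col}_\tau\le34/256$. So a top token that is not crowded has expected summand at most $-1+70/256$.

Now let $\tau$ be a low token of stage $j$ at $v$. Let $O_w$ be the event that earlier rounds and the requests of the *other* tokens in this round suffice to exhaust the $(j-1)$-tickets of $w$. This event is independent of the pick of $\tau$, and it implies $\varphi'_{j-1}(w)=1$. If $\tau$ picks $v\to w$ and is refused, then $O_w$ occurs, however ties are broken. A bad edge $e=v\to w$ has $o(e)=w$ and $\bar o(e)=v$. Therefore
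$$\mathbb E\,\mathsf{ref}_\tau\le\frac1{256}+\frac1\Delta\sum_{\substack{e\text{ bad, in the}\\ \text{bucket of }v}}\Pr[O_{o(e)}]\le\frac1{256}+\mathbb E\,z_\tau .$$
The expected summand of $\tau$ is at most $-2+(16+136+4+1)/256<-1$. Summing over all tokens gives $\mathbb EF\le-N/2$, which proves the first bound.

**The exponential moment.** Neither $\varphi'$ nor the total number of refused low tokens depends on how ties are broken, since low and top tokens request different tickets. So $F$ is a function of the independent picks alone.

Fix all picks but one. Compare $F$ with the value of the same formula when that pick and its request are left out. Adding the pick raises the collision terms by between 0 and 8, the refusal terms by between 0 and 4, and the good-edge terms by between 0 and 2.

If the token is low, its request also raises one value $\varphi'_{j-1}(w)$ by at most $1/q_{j-1}$. A vertex holds at most $2q_j$ tokens of stage $j$, by Lemma 4.2(b). So the computation in (5.2) shows that $\sum_\tau4z_\tau$ rises by between 0 and $1/16$.

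Changing one pick therefore changes $F$ by at most 16. Lemma 3.2 with $\lambda=1/128$ gives
$$\mathbb E\,e^{F/128}\le\exp\Bigl(-\frac N{256}+\frac{32N}{128^2}\Bigr)=e^{-N/512}.\qquad∎$$

Since the buckets are shared, we also need to bound the effect of the other walkers.

**Lemma 5.4.** *A round of a different walker that starts with $N$ tokens raises $\psi$ by at most $N/32$ in expectation.*

*Proof.* Only the second term of (5.1) can change. It rises by at most the number of tokens whose pick is good for this walker's reference. A random pick is good with probability at most $1/256$. Among the crowded tokens at a vertex, at most a $1/32$ fraction pick a good edge. ∎

**Lemma 5.5.** *Conditioned on any history in which the run in step 3 of Iterate$(x)$ starts, that run fails with probability at most $e^{-5kx}$.*

*Proof.* The walker is new and $|X|\le2x$, so Lemma 5.2 gives $\psi\le4kx$ when the run starts. Let $S$ be the sum of the initial hand sizes of the rounds performed so far. By Lemma 5.3, $e^{\psi/128+S/512}$ is a supermartingale over the at most $R$ rounds.

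If the run fails, then $S\ge Rx/2$. Since $\psi\ge0$, Markov's inequality bounds the failure probability by
$$\exp(kx/32-Rx/1024)=\exp(kx/32-6kx)\le e^{-5kx}.\qquad∎$$

## 6 Bounding the Number of Levels

Let $\psi_i$ be the potential of the walker at level $i$, and define
$$\Phi=\sum_{i\text{ open}}4^i\bigl(\psi_i+A|P_i|\bigr).$$
Initially, and after each rebuild, $\Phi=0$.

### 6.1 One Iteration

We count step 1 of Update as part of the first iteration of the batch. In that iteration $b\le x$.

**Lemma 6.1.** *Suppose an iteration changes the potential from $\Phi_{\rm start}$ to $\Phi_{\rm end}$. Conditioned on the history before the iteration and on the current batch,*
$$\mathbb E\,\Phi_{\rm end}\le\Bigl(1-\frac1{8M}\Bigr)\Phi_{\rm start}+4AM.$$

*Proof.* Let $h$ be as in the Pull step and put $i=\max\{h-1,0\}$. We condition on the outcome of that step.

**The pull.** Put
$$\Phi^-=\sum_{j=0}^h4^j\bigl(\psi_j+A|P_j|\bigr),$$
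where each $\psi_j$ is measured at the start of the iteration and each $P_j$ after the pull. Let $D=\Phi_{\rm start}-\Phi^-\ge0$. By Lemma 5.2(b),
$$\Phi^-\le\tfrac43\cdot4^h\,(3M+AM/2)\le AM4^h. \tag{6.1}$$
If $h\ge1$, then $P_h$ is still nonempty. In that case exactly $x$ edges were pulled, all from levels at least $h$, so
$$D\ge Ax4^h. \tag{6.2}$$
By Lemma 5.2(c), the updates raise each $\psi_j$ by at most $2kx$. The actual potential after the pull is therefore at most $\Phi^-+\frac83kx4^h$.

**The first run.** Starting it adds at most $4kx4^i$ to $\Phi$. The edges that it parks add at most $2Ax4^i$ to the pool terms.

No level above $i+1$ is open, so the weights of the open levels sum to at most $\frac{16}3 4^i$. By Lemmas 5.3 and 5.4, a round with $N$ tokens changes $\sum_j4^j\psi_j$ in expectation by at most
$$-\frac N2\,4^i+\frac N{32}\cdot\frac{16}3\,4^i=-\frac N3\,4^i. \tag{6.3}$$
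Let $p$ be the probability that the run fails. A failed run has $R$ rounds, each with more than $x/2$ tokens. Summing (6.3) over the rounds that take place shows that their expected total contribution is at most
$$-p\cdot\frac{Rx}{6}\,4^i=-64pAx4^i. \tag{6.4}$$

**Steps 3 and 4.** Condition on any outcome in which the first run fails. Opening a level does not change $\Phi$. Starting the second run adds at most $4kx4^{h+1}$, and the edges that it parks add at most $2Ax4^{h+1}$. Its rounds do not raise $\sum_j4^j\psi_j$ in expectation, by (6.3) with $h+1$ in place of $i$.

If step 4 occurs, it adds at most
$$A4^{h+1}\sum_{j=1}^{2x}4^j\le2\cdot16^xA4^{h+1}.$$
By Lemma 5.5, its expected contribution is at most $A4^{h+1}$.

The expected increase in steps 3 and 4 is thus at most
$$(4kx+2Ax+A)\,4^{h+1}\le4Ax4^{h+1}\le64Ax4^i.$$
These steps are reached with probability $p$, so (6.4) pays for them.

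**The total.** We have shown that
$$\mathbb E\,\Phi_{\rm end}\le\Phi^-+\tfrac83kx4^h+(4k+2A)\,x4^i .$$
If $h=0$, this is at most $AM+3Ax\le4AM$, by (6.1) and $x\le M$.

If $h\ge1$, then $i=h-1$. Using $A=16k$ and (6.2),
$$\mathbb E\,\Phi_{\rm end}\le\Phi^-+\Bigl(\frac{11k}3+\frac A2\Bigr)x4^h\le\Phi^-+\frac34D=\Phi_{\rm start}-\frac D4 .$$
By (6.1) and (6.2), $\Phi^-\le MD$, and so $\Phi_{\rm start}\le2MD$. Hence $D/4\ge\Phi_{\rm start}/(8M)$, which completes the proof. ∎

### 6.2 Rebuilds Are Rare

**Lemma 6.2.** *For every adversary and every $t$, batch $t$ causes a rebuild with probability at most $M^{-a}$.*

*Proof.* A batch has at least one and at most $1+\log M\le M$ iterations. Pad it with idle steps so that it has exactly $M$ steps. Idle steps and rebuilds do not raise $\Phi$.

Let $\Phi_t$ be the potential after batch $t$. Apply Lemma 6.1 to the first step. Each later step adds at most $4AM$ in expectation. Thus
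$$\mathbb E\,\Phi_t\le\Bigl(1-\frac1{8M}\Bigr)\mathbb E\,\Phi_{t-1}+4AM^2 .$$
Since $\Phi_0=0$, induction gives $\mathbb E\,\Phi_t\le32AM^3$ for all $t$. Similarly, just after any fixed step of batch $t$, and before a possible rebuild, the expected potential is at most $32AM^3+4AM^2\le33AM^3$.

A rebuild requires a nonempty pool above level $L$, and hence $\Phi\ge A4^{L+1}$. Markov's inequality and a union bound over the $M$ steps bound its probability by
$$33M^4/4^{L+1}\le9M^{-2a-2}\le M^{-a}.\qquad∎$$

*Proof of Theorem 4.1.* A batch of $b$ updates to $G$ is a batch of $gb$ updates to the multigraph. By Lemma 6.2, there is no rebuild whp, and rebuilding adds only $O(M\cdot M^{-a})=O(1)$ to the expected work. Lemma 4.3 now gives the work, flip and span bounds for the multigraph.

To orient $G$ we use the usual majority rule ([8]; [6, Lemma 12.1]). Each edge of $G$ counts its copies in each direction and follows the majority, breaking ties by a fixed rule. Every out-edge of a vertex then accounts for at least $g/2$ of its outgoing copies. The out-degree in $G$ is at most
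$$\frac2g\bigl(\Delta+(L+1)(\gamma+1)\bigr)=O\bigl(\beta\delta_0+(\gamma/g)\log n\bigr).$$
An edge of $G$ flips only if one of its copies does. Semisorting the changed copies updates the counts and the out-edge lists of $G$ within the same bounds.

Finally, let $g=b=1$. There is one iteration, with at most two tokens. By Lemma 7.1 it takes $O(k)$ time, so the update takes $O(K)$ time unless it causes a rebuild. ∎

### 6.3 Tradeoffs

*Proof of Theorem 2.1.* Apply Theorem 4.1 with Lemma 3.4(a), $g=1$ and $\beta=2$. Let $\gamma$ be the largest power of two that is at most $\max\{1,c/\log n\}$. Then $\gamma\log n\le c+\log n$, so the out-degree is $O(c+\log n)$. Also $\delta_0/\gamma=O(\min\{c,\log n\})$, so
$$K=O\bigl(\sigma_0+\log\min\{c,\log n\}\bigr)=O(\log\log n).\qquad∎$$

The same calculation with Lemma 3.4(b) gives a sharper bound for small $c$.

**Theorem 6.3.** *Fix an integer $r\ge2$. Theorem 2.1 remains true if $\log\log n$ is replaced by $\log\min\{c,\log n\}+\log^{(r)}n$ in all of its bounds.*

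Copying edges removes the additive term in the out-degree.

**Theorem 6.4.** *Under the assumptions of Theorem 2.1, a randomized algorithm maintains an $O(c)$-orientation with $O(\log^2 n\log\log n)$ span per batch. A batch of size $b$ takes $O(b(1+\frac{\log n}{c})\log\log n)$ expected work, and its number of flips obeys the same bound whp.*

*Proof.* For $c\ge\log n$ this is Theorem 2.1. Otherwise use Lemma 3.4(a) with $g=\lceil(\log n)/c\rceil$, $\beta=2$ and $\gamma=1$. Then $(\gamma/g)\log n\le c$. Also $g\delta_0=O(\log n)$, so $K=O(\log\log n)$. ∎

Larger buckets allow a constant number of stages.

**Theorem 6.5.** *Fix $\epsilon>0$. Under the assumptions of Theorem 2.1, a randomized algorithm maintains an $O(c\log^\epsilon n+\log n)$-orientation. A batch of size $b$ takes $O(b)$ expected work and $O(\log^2 n)$ span, and makes $O(b)$ flips whp.*

*Proof.* Use Lemma 3.4(c) with $g=1$. Let $\beta$ be the least power of two that is at least $\max\{2,\log^{\epsilon/2}n\}$. Let $\gamma$ be the largest power of two that is at most $\max\{1,\delta_0/\log n\}$. Then $\delta_0/\gamma\le2\log n$, so $K=O(1+1/\epsilon)$. The out-degree is $O(\beta\delta_0+\log n)=O(c\log^\epsilon n+\log n)$. ∎

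In particular, constant expected work per update suffices for an $O(\log n)$-orientation whenever $c\le\log^{1-\epsilon}n$.

## 7 Maintaining Buckets, Pools and Tickets

**Lemma 7.1.** *Step 1 of Update takes $O(b)$ expected work. In Iterate$(x)$, each round takes $O(x)$ expected work, as does all the work outside the rounds. Each of these has $O(\log n)$ span, and each takes constant time when $b=x=1$. The structure uses $O(n(\Delta+(\gamma+\ell)\log n))$ words and is initialized in work linear in that amount.*

*Proof.* Step 4 of Iterate need not create a level above $L$, since we can rebuild at once in that case. So we allocate only levels $0,\dots,L+1$.

**Edge sets.** Each bucket is an array of capacity $\Delta$, and each pool is an array of capacity $n\gamma+1$. Each vertex also lists its parked out-edges in an array of capacity $(L+2)(\gamma+1)$. Its out-edges between batches are those in this array and in its bucket. Every array is filled from the left, and each edge records its positions. The hand needs $O(b)=O(gcn)$ space.

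To append $d$ elements to an array, write them after its last element. To delete $d$ given elements from an array of length $s$, first mark them. Then move the unmarked elements of the last $d$ cells into the marked cells among the first $s-d$. With filters, this takes $O(d)$ work and logarithmic span. A semisort groups simultaneous changes by array. Since $\Delta$ is a power of two, a uniformly random edge of a full bucket can be drawn in constant time.

**Ticket counts.** We use lazily initialized arrays [1, Exercise 2.12]. A level has an array of records, one for each pair $(w,j)$ that it has touched, and an index table with $n(\ell+1)$ entries. An entry is valid only if it points into the used part of the array, at a record naming the same pair. An invalid entry represents zero. Opening a level sets the used length to zero in constant time. New records are appended in parallel by a prefix sum.

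**Rounds.** A round groups tokens by vertex, by picked edge, and by requested ticket. Prefix sums within the groups decide which tokens settle, are crowded, collide, or receive tickets. This needs a constant number of semisorts and array operations on $O(x)$ items.

**Pulls.** As in [6], a bit mask records which of the $O(\log n)$ containers are nonempty. It occupies $O(1)$ words, and a table of size $O(n)$ gives its highest set bit in constant time. A pull visits at most $\min\{x,L\}$ nonempty pools in sequence and then copies their edges in parallel. Closing levels only changes the stored index of the top open level. Updating the mask takes constant time for each affected pool.

When $b=x=1$, every list processed above has constant length. Adding the array sizes gives the space bound. ∎

## 8 Conclusion

Given an arboricity bound $c$, an $O(c+\log n)$-orientation can be maintained against an adaptive adversary with $O(\log\log n)$ expected worst-case work per update and polylogarithmic span. We leave three questions.

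1. Can a deterministic algorithm reach the same bound? Our walkers rely on sampling to avoid reading a whole bucket.
2. Can the additive $\log n$ be removed for small $c$ at the same cost, still against an adaptive adversary? Our levels reserve at least one edge per vertex, which causes the factor $(\log n)/c$ in Theorem 6.4.
3. For $c\ge\log n$, is $\log\log n$ necessary in the worst case, or can the iterated-logarithmic amortized bounds of [18] be matched?

## Appendix: Reference Orientations

We prove Lemma 5.1. Until the last paragraph, we work with the simple graph and single-edge updates.

We first remove the assumption that an offline sequence starts from the empty graph. Berglin and Brodal [5, Theorem 2] prove a related de-amortization result for offline strategies.

**Lemma A.1.** *Every admissible sequence of $T$ updates, from any graph of arboricity at most $c$, has a sequence of $\delta_0$-orientations with at most $2\sigma_0T$ flips. The first orientation may be chosen freely.*

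*Proof.* Build the starting graph by $m$ insertions. Then perform the $T$ updates and undo them in reverse order, and do this $s$ times, where $s>\sigma_0m$. The whole sequence is admissible, so it has $\delta_0$-orientations with at most $\sigma_0(m+2sT)$ flips. Some forward pass has at most $\sigma_0m/s+2\sigma_0T<2\sigma_0T+1$ of these flips. Take the orientations of that pass. ∎

Consider the following rule of Brodal and Fagerberg [7]. Direct an inserted edge out of its smaller endpoint. While some vertex has more than $8\delta_0$ out-edges, *reset* the smallest such vertex by flipping all its out-edges. The response to an update depends only on that update and the current orientation.

**Lemma A.2.** *Start the rule from an $8\delta_0$-orientation of an $m$-edge graph of arboricity at most $c$. On any admissible sequence of $T$ updates it terminates and makes at most $\sigma T+2m$ flips. If it starts from a $c$-orientation, it makes at most $\sigma T$ flips.*

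*Proof.* Fix offline orientations from Lemma A.1. If the rule starts from a $c$-orientation, call an edge *exempt* while it has been present since the start and the rule has never flipped it. Otherwise no edge is exempt. In both cases a vertex has at most $c\le\delta_0$ exempt out-edges.

Let $Z$ count the edges that are not exempt and disagree with the current offline orientation. Its initial value $Z_0$ is zero in the first case and at most $m$ in the second. Insertions and offline flips raise $Z$ by at most $T+2\sigma_0T$ in total.

Consider a reset of a vertex with $d>8\delta_0$ out-edges. At most $2\delta_0\le d/4$ of them are exempt or agree with the offline orientation. Flipping each of these raises $Z$ by at most one, and flipping each of the others lowers it by one. So the reset lowers $Z$ by at least $d/2$.

Since $Z\ge0$, the rule terminates, and it makes at most $2(Z_0+T+2\sigma_0T)=2Z_0+\sigma T$ flips. ∎

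*Proof of Lemma 5.1.* For an $8\delta_0$-orientation $\rho$ of an $m$-edge graph of arboricity at most $c$, define
$$\Gamma_0(\rho)=\max_{\mathcal S}\bigl(\text{flips made by the rule on }\mathcal S\text{, starting from }\rho\;-\;\sigma|\mathcal S|\bigr).$$
Here $\mathcal S$ ranges over all finite admissible sequences, including the empty one. By Lemma A.2, the maximum exists and lies in $[0,2m]$, and it is zero if $\rho$ is a $c$-orientation. It depends only on $\rho$, and not on the updates that will actually occur.

Suppose one update takes $\rho$ to $\rho'$ with $f$ flips. Placing that update before a sequence that attains $\Gamma_0(\rho')$ shows that
$$\Gamma_0(\rho)\ge f-\sigma+\Gamma_0(\rho'). \tag{A.1}$$

Now start from the lexicographically first $c$-orientation of the current graph and follow the rule. Process each batch in a fixed order, with deletions first. Every intermediate graph is a subgraph of the graph before or after the batch, so this sequence is admissible.

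Direct all $g$ copies of each edge as the rule directs that edge, and put $\Gamma=g\Gamma_0$. The out-degree is at most $8g\delta_0\le\delta$, and $\Gamma\le2gm\le M$. Properties (a) and (b) follow. Summing (A.1) over a batch and multiplying by $g$ gives (c). ∎
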